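# The Price of Hiding NULLs in Truth Inference with Cell Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under $\epsilon$-cell local differential privacy, a crowd worker must hide each answer and also whether she gave it. Sun et al. argued that perturbing a whole answer vector jointly makes truth inference insensitive to the fraction $s$ of tasks answered. We determine when this is possible and how much it can gain over perturbing cell by cell.

For bounded unbiased answers, $\epsilon\le1$, and any known participation law that treats tasks symmetrically, the minimax mean absolute error with $m$ workers is $\min\{1,(ms\epsilon^2\alpha)^{-1/2}\}$, up to constant factors in the error and the budget, even with interaction. Here $\alpha$ is the fraction of a worker's tasks that can be guessed from a private message. Independent NULLs give $\alpha=\Theta(s)$, so there sparsity cannot be escaped.

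We then consider workers on a grid of fixed dimension $D\ge2$ who move at most $\lceil t^H\rceil$ in $t$ steps. For small $\epsilon$ and long enough trajectories, the worst-case overhead $1/\alpha$ is $\Theta(\epsilon^{-\theta})$, where $\theta=DH$. For cell-wise mechanisms it is $\Theta(\epsilon^{-2\theta/(1-\theta)})$ if $\theta<1$, $e^{\Theta(1/\epsilon^2)}$ if $\theta=1$, and $\Theta(1/s)$ if $\theta>1$. All overheads are capped at $1/s$.

## I. Introduction

In participatory sensing and other forms of crowdsourcing, a requester posts $n$ tasks and each of $m$ workers answers a small fraction $s$ of them. The other cells of her answer vector are NULL. Their positions are sensitive, since in a sensing campaign they spell out where she has been. Sun, Dong, Wang, Yu and Qin [1] therefore require $\epsilon$-cell local differential privacy (LDP), which covers a change between an answer and NULL.

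They compare two mechanisms that treat cells separately, Laplace perturbation (LP) and randomized response (RR), with a matrix factorization (MF) mechanism that treats a row jointly. Their error bound for MF does not involve $s$. We ask how far such an improvement can go.

If the NULLs were public, order $1/(s\epsilon^2)$ workers would give small constant error. Adding noise to every cell takes order $1/(s^2\epsilon^2)$. We write the number of workers needed as $\Lambda/(s\epsilon^2)$ and call $\Lambda$ the *overhead* of hiding the NULLs. There are two obstacles to determining it.

**Challenge 1: dependent NULLs.** The known optimal bounds for this privacy notion take the worst case over all sparse vectors [2, 3]. Real participation is structured. A lower bound must cover every way of exploiting that structure, including interaction.

**Challenge 2: the curator can exploit structure too.** Even under RR, the curator can decode a noisy row and discount the cells that were probably NULL. A separation from RR must hold against the best decoder.

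**Contributions.** All results concern pure privacy with $\epsilon\le1$.

First, for every known symmetric participation law, the overhead is the reciprocal of a quantity we call *exposure*, up to constants and a factor two in the budget (Theorem 1). Accuracy beyond the $1/s^2$ rate is thus equivalent to revealing where the answers lie. With independent NULLs it is impossible, and we show that MF does not protect NULLs.

Second, for every participation law, we bound the advantage in exposure that any mechanism has over RR (Theorem 2).

Third, we solve the problem for moving workers (Theorem 6), which also shows that the exponent given by the second result is optimal. Table I lists the overheads. The optimal one is attained by a one-round tracking mechanism that does not know the participation law. For example, take a speed limit in the plane, $s\le\epsilon^2$, small $\epsilon$, and at least $C\log(1/s)/\epsilon$ answers per worker. Then $\Theta(1/(s\epsilon^4))$ workers are necessary and sufficient, while cell-wise protocols need $\Theta(1/(s^2\epsilon^2))$.

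| | $\theta<1$ | $\theta=1$ | $\theta>1$ |
|---|---|---|---|
| All protocols | $\epsilon^{-\theta}$ | $\epsilon^{-1}$ | $\epsilon^{-\theta}$ |
| Cell-wise protocols | $\epsilon^{-2\theta/(1-\theta)}$ | $e^{\Theta(1/\epsilon^2)}$ | $1/s$ |

*Table I. Order of the worst-case overhead, capped at $1/s$, for workers who move at most $\lceil t^H\rceil$ in $t$ steps in dimension $D\ge2$, with $\theta=DH$. The budget is small, and the upper bounds need long enough trajectories (Theorem 6).*

Sections II and III set up the model. Section IV treats arbitrary mechanisms and Section V cell-wise ones. Section VI presents the tracking mechanism, and Section VII compares the two classes. Sections VIII and IX give related work and conclusions.

## II. Background

| Symbol | Meaning |
|---|---|
| $m$, $n$ | Numbers of workers and tasks |
| $a_i$, $S_i$ | Answer vector of worker $i$, and its set of non-NULL cells |
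| $k$, $s$ | $k=E\lvert S_i\rvert>0$ and $s=k/n$ |
| $\mu_j$ | Truth of task $j$ |
| $\alpha_\epsilon$, $\alpha^c_\epsilon$ | Largest exposure, and exposure of RR |

*Table II. Notation. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.*

### A. Cell Local Differential Privacy

In a *protocol*, workers post messages in finitely many rounds. A message may depend on the sender's row, her private coins, public coins and earlier messages. The transcript $\tau$ includes the public coins.

**Definition 1.** A protocol is *$\epsilon$-cell LDP* if changing one cell of one row, possibly to or from NULL, changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

Collecting the factors contributed by each worker gives $\Pr[\tau\mid a_1,\dots,a_m]=\prod_iQ_i(\tau,a_i)$. Each $Q_i(\tau,\cdot)$ changes by a factor of at most $e^\epsilon$ when one cell changes. We write sums over transcripts; for continuous messages, read densities and integrals.

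### B. Cell-wise Perturbation

A protocol is *cell-wise* if every cell acts as a separate party with its own private coins, so that $Q_i(\tau,a)=\prod_jQ_{ij}(\tau,a_j)$. Interaction is still allowed. The LP and RR mechanisms of [1] are cell-wise.

RR applied to a set $S$ flips each bit of the indicator vector $1_S$ independently with probability $1/(1+e^\epsilon)$. After debiasing, the output is $Y=1_S+\xi$. Given $S$, the $\xi_j$ are independent, centered and two-valued. For $\epsilon\le1$, both values have probability at least $1/4$ and they differ by $\coth(\epsilon/2)\le2.2/\epsilon$. A direct calculation and Hoeffding's lemma give
$$E\xi_j^2\le\epsilon^{-2},\qquad Ee^{\langle\xi,v\rangle}\le e^{\|v\|^2/\epsilon^2}.\tag{1}$$

The next fact is a form of the known dominance of RR [4, 5].

**Lemma 1.** *Suppose $\Pr[z\mid S]=G(z)\prod_jq_j(z,1\{j\in S\})$, with $q_j(z,1)/q_j(z,0)\in[e^{-\epsilon},e^\epsilon]$. Then $z$ can be simulated from RR applied to $S$.*

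*Proof.* Let $r(y\mid\beta)$ be the one-bit RR channel. The ratio bound lets us write $q_j(z,\beta)=\sum_yr(y\mid\beta)w_j(z,y)$ with $w_j\ge0$. Put $W(z\mid y)=G(z)\prod_jw_j(z,y_j)$. Then $\Pr[z\mid S]=\sum_y\Pr[y\mid S]W(z\mid y)$. The stochastic matrix $\Pr[y\mid S]$ is invertible, so summing over $z$ shows that $\sum_zW(z\mid y)=1$ for every $y$. ∎

### C. Matrix Factorization

In MF, the curator publishes task profiles $v_j\in\mathbb R^d$ with $\|v_j\|_1\le1$. A worker draws a Laplace vector $\zeta$, finds the $u$ minimizing $\sum_{j\in S}(a_j-\langle u,v_j\rangle)^2+2\langle u,\zeta\rangle$, and releases all the values $\langle u,v_j\rangle$.

## III. Preliminaries

### A. Crowdsourcing Framework

The truths form a vector $\mu\in[-1,1]^n$. The patterns $S_i$ are independent with a common *participation law* $P$ that does not depend on $\mu$. Given the patterns, the answers are independent, lie in $[-1,1]$, and have means $\mu_j$. Their distributions are otherwise arbitrary and unknown, and may vary with the worker. We call $P$ *symmetric* if it is invariant under a transitive group of permutations of the tasks.

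### B. Problem Definition

As in [1], the loss is $\mathrm{MAE}=\frac1n\sum_j|\hat\mu_j-\mu_j|$.

**Problem statement.** Determine $\mathrm{Err}_\epsilon(P)$, the smallest worst-case expected MAE of an $\epsilon$-cell LDP protocol and decoder that know $P$. The worst case is over $\mu$ and the answer distributions. Determine also $\mathrm{Err}^c_\epsilon(P)$, the same quantity for cell-wise protocols.

### C. The Approach in Brief

We reduce both questions to a problem about patterns alone.

**Definition 2.** An *$\epsilon$-private sketch* is a randomized map $S\mapsto Z$, defined on all sets of tasks, whose output probabilities change by a factor of at most $e^\epsilon$ when a task is added or removed. Its *exposure* is $E\|p(Z)\|^2/k$, where $S\sim P$ and $p(Z)=E[1_S\mid Z]$. Let $\alpha_\epsilon$ be the supremum of the exposure over all such sketches, and $\alpha^c_\epsilon$ the exposure of RR.

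If $S'$ is drawn from the posterior given $Z$, the exposure equals $E|S\cap S'|/k$. By Jensen's inequality, post-processing cannot increase exposure, and $s\le\alpha_\epsilon^c\le\alpha_\epsilon\le1$. If a set $\mathcal C$ is computed from $Z$, then $E|S\cap\mathcal C|=E\langle p(Z),1_{\mathcal C}\rangle$, and Cauchy–Schwarz gives
$$\text{exposure}\ \ge\ \frac{(E|S\cap\mathcal C|)^2}{k\,E|\mathcal C|}.\tag{2}$$

## IV. Error Bound of Any Mechanism

**Theorem 1.** *For every $P$ and $\epsilon\le1$,*
$$\mathrm{Err}_\epsilon(P)\ge\tfrac12\,(10+ms\epsilon^2\alpha_\epsilon)^{-1/2}.$$
*If $P$ is symmetric, one-round protocols give*
$$\mathrm{Err}_\epsilon(P)\le\min\{1,\ 6\,(ms\epsilon^2\alpha_{\epsilon/2})^{-1/2}\}.$$
*Both statements also hold with $\mathrm{Err}^c$ and $\alpha^c$ in place of $\mathrm{Err}$ and $\alpha$.*

*Proof. Lower bound.* Let the answers be $\pm1$ with means $\mu_j$. Draw the $\mu_j$ independently from the density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2<10$. Given $\mu$, the transcript has law $\prod_iL_i(\tau,\mu)$, where $L_i=E\,Q_i(\tau,a_i)$. Put $p_{ij}=\Pr[j\in S_i\mid\tau,\mu]$.

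Let $a^\pm$ be the row $a_i$ with cell $j$ set to $\pm1$. Then
$$\partial_jL_i=\tfrac12E\big[1\{j\in S_i\}\,(Q_i(\tau,a^+)-Q_i(\tau,a^-))\big].$$
The difference is at most $(e^\epsilon-1)Q_i(\tau,a_i)\le2\epsilon\,Q_i(\tau,a_i)$ in absolute value. Hence $|\partial_j\log L_i|\le\epsilon p_{ij}$.

The identity $\sum_\tau\prod_iL_i(\tau,\mu^{(i)})=1$ holds even when each worker has her own vector $\mu^{(i)}$. Differentiating it in $\mu_j^{(i)}$, and then in $\mu_j^{(i')}$, shows that the scores $\partial_j\log L_i$ are centered and pairwise orthogonal given $\mu$.

Let $g$ be the conditional density of $\mu_j$ given $\tau$ and the other truths, and let $J=\int g'^2/g$. It follows that
$$EJ\le10+\epsilon^2\sum_iEp_{ij}^2 .$$
Since $g(\pm1)=0$, we have $\max g\le\frac12\int|g'|\le\frac12\sqrt J$. Any estimate therefore has conditional absolute error at least $1/(4\max g)\ge\frac12J^{-1/2}$. Jensen's inequality, over the conditioning and over $j$, yields
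$$E\,\mathrm{MAE}\ge\tfrac12\Big(10+\frac{\epsilon^2}{n}\sum_i\sum_jEp_{ij}^2\Big)^{-1/2}.$$

The pair $(\tau,\mu)$ is an $\epsilon$-private sketch of $S_i$, because adding a task changes one cell of $a_i$. So $\sum_jEp_{ij}^2\le k\alpha_\epsilon$. For a cell-wise protocol, the answers are independent given $(S_i,\mu)$, so this sketch has the product form of Lemma 1. Then $\sum_jEp_{ij}^2\le k\alpha^c_\epsilon$.

*Upper bound.* Take an $\epsilon/2$-private sketch of exposure $\alpha$. Apply a public uniformly random symmetry before sketching, so that $Ep_j(Z)^2=s\alpha$ for every $j$. Worker $i$ sends her sketch $Z_i$ and the values $A_{ij}=a_{ij}+\mathrm{Lap}(4/\epsilon)$, reading NULL as $0$. This is $\epsilon$-cell LDP. The estimator
$$\hat\mu_j=\frac1{ms\alpha}\sum_ip_j(Z_i)A_{ij}$$
is unbiased, since $E[p_j(Z_i)1\{j\in S_i\}]=s\alpha$. Its variance is at most $33/(ms\alpha\epsilon^2)$. RR needs no symmetrization, and with it the protocol is cell-wise. The estimate $0$ has error at most $1$. ∎

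The lower bound also covers the Gaussian answers $N(\mu_j,\sigma^2)$ of [1], with $\epsilon^2$ replaced by $\epsilon^2/\sigma^2$. Indeed, the $\mu_j$-derivative of that density has integral zero and $L^1$ norm at most $1/\sigma$, so $|\partial_j\log L_i|\le\epsilon p_{ij}/\sigma$.

Low-rank participation gains at most a factor equal to the rank.

**Corollary 1.** *Suppose a worker draws a profile $u\in\mathbb R^d$ and then answers tasks independently with probabilities $s_j(u)=\langle u,v_j\rangle$, where $Es_j(u)=s$ and $\sum_js_j(u)=k$. Then $\alpha_\epsilon\le e^\epsilon ds$.*

*Proof.* Privacy and Bayes' rule give $\Pr[j\in S\mid Z,u]\le e^\epsilon s_j(u)$. Hence
$$Ep_j(Z)^2\le E\Pr[j\in S\mid Z,u]^2\le e^\epsilon Es_j(u)^2.$$
The matrix $(Es_j(u)s_l(u))_{j,l}$ is symmetric and entrywise nonnegative, with rank at most $d$ and row sums $sk$. Its trace is therefore at most $dsk$. ∎

Independent NULLs are the case $d=1$. There every private mechanism has error $\Omega(\min\{1,1/(s\epsilon\sqrt m)\})$, so none is insensitive to sparsity.

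MF does not escape this bound, because the privacy claim in [1, Theorem 4] fails for changes involving NULL. Take $d=1$, all $v_j=1$, and all answers $0$. The released value is $-\zeta/|S|$. For $|S|=1$ and $|S|=2$ these are Laplace variables of different scales, and their density ratio is unbounded.

## V. Reach of the Existing Approaches

### A. Randomized Response against Any Sketch

RR can imitate any sketch whose budget is small enough.

**Theorem 2.** *For every $P$, $\eta>0$ and $\epsilon\le1$,*
$$\alpha^c_\epsilon\ge\tfrac12\alpha_\eta-4\eta/\epsilon^2 .$$

*Proof.* Take an $\eta$-private sketch $Z$ with exposure $\alpha$ and posterior mean $p(\cdot)$. Let $\nu$ be its law on the empty set. Its law on $S$ has relative entropy at most $\eta|S|$ with respect to $\nu$. Let $Y=1_S+\xi$ be generated independently of $Z$ given $S$. Put $\lambda=\epsilon^2/4$ and
$$F=\log E_{z\sim\nu}\exp\big(\lambda\langle Y,p(z)\rangle-\tfrac\lambda2\|p(z)\|^2\big).$$

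We use the variational formula $\log E_\nu e^h=\max_\gamma\{E_\gamma h-\mathrm{KL}(\gamma\|\nu)\}$. Choosing for $\gamma$ the law of $Z$ given $S$ shows that $EF\ge\lambda\alpha k/2-\eta k$.

Now let $\gamma$ be the maximizer, which depends only on $Y$. Split the exponent in two and apply the formula to the second part:
$$F\le\lambda E_{z\sim\gamma}\big[\langle1_S,p(z)\rangle-\tfrac14\|p(z)\|^2\big]+\log E_{z\sim\nu}e^{\lambda\langle\xi,p(z)\rangle-\lambda\|p(z)\|^2/4}.$$
The last term has nonpositive expectation by (1) and Jensen's inequality. In the expectation of the first term, we may replace $1_S$ by $v=E[1_S\mid Y]$. Since $\langle v,p\rangle-\|p\|^2/4\le\|v\|^2$, we get $EF\le\lambda k\alpha_\epsilon^c$. Comparing the two bounds proves the theorem. ∎

For example, suppose $\alpha_\eta\ge c\eta^\theta$ with $\theta<1$, at a budget $\eta$ that is a small constant times $\epsilon^{2/(1-\theta)}$. Then
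$$\alpha_\epsilon^c=\Omega\big(\epsilon^{2\theta/(1-\theta)}\big).\tag{3}$$

### B. Unpredictable Trajectories

From now on a task is a pair $(t,x)$ of a time $t\in\{1,\dots,k\}$ and one of $N$ locations. A worker with trajectory $X$ has pattern $S=\{(t,X_t)\}$, so $s=1/N$.

In this subsection, distances between times are cyclic. Let $b_0=1$. For $u\ge1$, let $b_u$ be a number such that, for all $t$ and $x$, almost surely
$$\Pr[X_t=x\mid X_{t'}\text{ for all }t'\text{ at distance at least }u\text{ from }t]\le b_u .$$
This is a two-sided version of the predictability profile of [10].

**Theorem 3.** *Let $\epsilon\le1$.*

1. *For every $u\ge1$, $\alpha_\epsilon\le e^{4\epsilon u}b_u$.*
2. *If $T\ge1$ and $24\epsilon^2\sum_{u<T}b_u\le1$, then $\alpha^c_\epsilon\le2b_T$.*

*Proof.* (1) Condition on the positions at distance at least $u$ from $t$. Any two remaining patterns differ in fewer than $4u$ cells. By Bayes' rule, the posterior probability of $X_t=x$ is at most $e^{4\epsilon u}b_u$. Averaging over the conditioning bounds each $p_j(Z)$ by this number, and $\sum_jp_j(Z)=k$.

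(2) Let $h_t=E\|\Pr[X_t=\cdot\mid Y]\|^2$, so that $\alpha_\epsilon^c$ is the average of the $h_t$. Fix $t$. First reveal the time slices of $Y$ at distance at least $T$ from $t$. The posterior of $X_t$ then has squared norm at most $b_T$. Reveal the other slices one at a time, from the farthest to the nearest. The posterior is a martingale, so it suffices to bound its squared increments.

Consider the step that reveals a slice $t'$ at distance $u$. Let $\mathcal F$ be what was revealed before, and put
$$w_y=\Pr[X_{t'}=y\mid\mathcal F],\qquad p^y=\Pr[X_t=\cdot\mid\mathcal F,X_{t'}=y],\qquad p=\sum_yw_yp^y.$$
All this conditioning involves only times at distance at least $u$ from $t$. Hence $\|p^y\|^2$ and $\|p\|^2$ are at most $b_u$. The vectors are nonnegative, so $\|p^y-p\|^2\le2b_u$.

Let $E_0$ refer to the law of an RR slice with no answer in it. Relative to that law, the new slice has likelihood $\ell_y\in\{e^\epsilon,e^{-\epsilon}\}$ when $X_{t'}=y$, and $\ell_y$ depends only on cell $(t',y)$. Under $E_0$ the $\ell_y$ are independent, with mean $1$ and variance $e^{-\epsilon}(e^\epsilon-1)^2$.

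Given $\mathcal F$, the slice has density $W=\sum_yw_y\ell_y\ge e^{-\epsilon}$. The posterior changes by
$$\Delta=W^{-1}\sum_yw_y(\ell_y-1)(p^y-p).$$
Therefore
$$E[\|\Delta\|^2\mid\mathcal F]=E_0[W\|\Delta\|^2]\le(e^\epsilon-1)^2\sum_yw_y^2\|p^y-p\|^2\le6\epsilon^2b_u\|w\|^2 .$$
By Jensen's inequality, $E\|w\|^2\le h_{t'}$. There are at most two slices at each distance, so
$$h_t\le b_T+12\epsilon^2\Big(\sum_{u<T}b_u\Big)\max_{t'}h_{t'}\le b_T+\tfrac12\max_{t'}h_{t'}.$$
Maximizing over $t$ finishes the proof. ∎

The two parts differ in a basic way. A general sketch is limited by the predictability at the single scale $1/\epsilon$. RR is limited by the sum of the predictabilities over all scales.

## VI. Tracking Perturbation

Let the locations be the torus $\mathbb Z_L^D$ with the $\ell_\infty$ distance, where $L\ge2$ and $N=L^D$. Fix $H\in(0,1]$ and put $\theta=DH$. A trajectory is *$H$-regular* if
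$$\mathrm{dist}(X_t,X_{t'})\le\lceil|t-t'|^H\rceil\quad\text{for all }t,t'.$$
The case $H=1$ is a speed limit. From here on, constants $c,C>0$ depend only on $D$ and $H$.

The worker runs a private tracker that follows her position, and adds noise only near it. Put
$$\eta=\epsilon/4,\qquad K=5^D+1,\qquad T=\lceil K\log(200K)/\eta\rceil,\qquad r=40T^H.$$
The state of the tracker is a center $y$ on the real torus and a scale $\rho\ge r$. It has $K$ *moves*. It can go to $(y,2\rho)$, or to $(y+\rho v,\max\{\rho/2,r\})$ for some $v\in\{-2,\dots,2\}^D$. The *potential* of a location $x$ in state $(y,\rho)$ is
$$\phi(x)=\max\{\rho,\mathrm{dist}(y,x)\}^2/\rho .$$

> **Algorithm 1: Tracking perturbation (TP)**
>
> 1. Start from $y=0$ and $\rho=\max\{L,r\}$. Cut time into blocks of length $T$.
> 2. In each block, every non-NULL cell $(t,x)$ votes for the move that minimizes the new potential of $x$, with ties broken in a fixed order. At the end of the block, make a move with probability proportional to $\exp(\eta\cdot\text{votes})$.
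> 3. Repeat steps 1 and 2 independently with time reversed.
> 4. Let $\mathcal C$ contain the tasks $(t,x)$ with $x$ within $13r$ of the center held during the block of $t$. Use the forward run for $t>k/2$ and the reversed run otherwise.
> 5. Send $\mathcal C$. For each $j\in\mathcal C$, send $1\{j\in S\}+\mathrm{Lap}(4/\epsilon)$ and $a_j+\mathrm{Lap}(4/\epsilon)$, reading NULL as $0$.

For task $j$, the curator sums the noisy indicators it receives into $U_j$ and the noisy answers into $A_j$. It outputs a $\hat\mu_j\in[-1,1]$ minimizing $|A_j-\hat\mu_jU_j|$.

**Theorem 4.** *TP is $\epsilon$-cell LDP on all rows with answers in $[-1,1]$, whether or not they come from a trajectory.*

*Proof.* Fix the sequence of moves in one run. Adding a cell raises one vote count in one block by one, which changes the probability of the sequence by a factor in $[e^{-\eta},e^\eta]$. So $\mathcal C$ is an $\epsilon/2$-private sketch. Given $\mathcal C$, the vector perturbed in step 5 has $\ell_1$ sensitivity at most $2$, which costs another $\epsilon/2$. ∎

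**Theorem 5.** *Let $\epsilon\le1$, $k\ge C\log L/\epsilon$, and $\Lambda=\min\{1/s,\epsilon^{-\theta}\}$. Suppose the workers follow $H$-regular trajectories, either fixed or independent with arbitrary laws. Suppose each task has at least $ms/2$ answers in expectation. Then TP satisfies*
$$E\,\mathrm{MAE}\le C\sqrt{\Lambda/(ms\epsilon^2)}.$$
*Moreover, for such $k$, every law on $H$-regular trajectories has $\alpha_\epsilon\ge c/\Lambda$.*

*Proof.* The potential has three properties.

- *The move that $x$ votes for leaves it with potential at most $\phi(x)/2+r$.* If $\mathrm{dist}(y,x)>2\rho$, doubling $\rho$ halves the potential. Otherwise some $y+\rho v$ is within $\rho/2$ of $x$, and that move gives potential $\max\{\rho/2,r\}$.
- *Every move leaves potential at most $18\phi(x)$.* The maximum in $\phi$ at most triples, and $\rho$ at most halves.
- *Displacing $x$ by at most $r/20$ multiplies its potential by at most $1.05^2$.* This holds because $\rho\ge r$.

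Fix an $H$-regular trajectory. It moves at most $r/20$ in $T$ steps. Number the blocks from $0$, and let $\phi_b$ be the potential of the worker's position at the start of block $b$.

In a full block some move has at least $T/K$ votes. So a move with no votes is chosen with probability at most $Ke^{-\eta T/K}\le1/200$. If the chosen move has a vote, apply the first property at the voter's location, and the third property before and after it. Otherwise apply the second and third. This gives
$$E\phi_{b+1}\le1.05^4\big(\tfrac12E\phi_b+r\big)+1.05^2\cdot\tfrac{18}{200}E\phi_b\le\tfrac34E\phi_b+\tfrac54r .$$
Since $\phi_0=\max\{L,r\}$, we have $E\phi_b\le6r$ once $b\ge4\log L$. By the assumption on $k$, this covers every block used in step 4.

As $\phi(x)\ge\mathrm{dist}(y,x)$, Markov's inequality shows that each task of the trajectory lies in $\mathcal C$ with probability at least $1/2$. Also $|\mathcal C|\le k\min\{N,(26r+1)^D\}\le Ck\Lambda$. The bound on $\alpha_\epsilon$ now follows from (2).

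For the error, let $V_j=\sum_i\Pr[j\in\mathcal C_i]$. The average of $V_j$ over tasks is at most $Cms\Lambda$. We have $EU_j\ge ms/4$. Both $U_j-EU_j$ and $A_j-\mu_jU_j$ are sums of independent centered terms, with total variance at most $68V_j/\epsilon^2$. The choice of $\hat\mu_j$ gives $|\hat\mu_j-\mu_j||U_j|\le2|A_j-\mu_jU_j|$. Hence
$$|\hat\mu_j-\mu_j|\,EU_j\le2|A_j-\mu_jU_j|+2|U_j-EU_j| .$$
So $E|\hat\mu_j-\mu_j|\le C\sqrt{V_j}/(ms\epsilon)$. Averaging over $j$ and using concavity completes the proof. ∎

The condition on $k$ has the right order. If every position is uniformly distributed, then $\alpha_\epsilon\le e^{2k\epsilon}s$, because any two patterns differ in at most $2k$ cells. An overhead that stays bounded as $s\to0$ therefore needs $k=\Omega(\log L/\epsilon)$.

## VII. Comparison on Moving Workers

Let $\mathrm{Err}^*$ and $\mathrm{Err}^{c*}$ be the suprema of $\mathrm{Err}_\epsilon(P)$ and $\mathrm{Err}^c_\epsilon(P)$ over symmetric laws on $H$-regular trajectories. Write
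$$\mathcal E(\Lambda)=\min\Big\{1,\ \sqrt{\min\{\Lambda,1/s\}/(ms\epsilon^2)}\Big\}.$$

**Theorem 6.** *Fix $D\ge2$ and $H\in(0,1]$. There is $\epsilon_0>0$ such that the following hold for all $\epsilon\le\epsilon_0$. The lower bounds hold for all $k$. Each upper bound holds under the stated condition.*

1. *$\mathrm{Err}^*=\Theta(\mathcal E(\epsilon^{-\theta}))$, for $k\ge C\log L/\epsilon$.*
2. *If $\theta<1$, then $\mathrm{Err}^{c*}=\Theta(\mathcal E(\epsilon^{-2\theta/(1-\theta)}))$, for $k\ge C\epsilon^{-2/(1-\theta)}\log L$.*
3. *If $\theta=1$, then $c\,\mathcal E(e^{c/\epsilon^2})\le\mathrm{Err}^{c*}\le C\,\mathcal E(e^{C/\epsilon^2})$, for $k\ge e^{C/\epsilon^2}\log L$.*
4. *If $\theta>1$, then $\mathrm{Err}^{c*}=\Theta(\mathcal E(1/s))$, for all $k$.*

The proof needs a hard participation law and a decoder for the case $\theta=1$.

### A. A Hard Participation Law

**Lemma 2.** *If $H<1$, there is a symmetric law on $H$-regular trajectories with $b_u\le C(u^{-\theta}+s)$ for all $u\ge1$. If $H=1$, there is such a law for any one prescribed value of $u$.*

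*Proof.* We build the coordinates independently. For each $w\in\{k/2,k/4,\dots\}$, let $f_w$ be a $k$-periodic piecewise linear function. Its knots are the multiples of $w$, and its values at the knots of one period are independent and uniform on $[0,1]$. Let $U$ be uniform on $[0,L)$. For $H<1$, put
$$F=U+c\sum_ww^Hf_w .$$
We have $\sum_ww^H\min\{1,h/w\}\le Ch^H$. So for small $c$, $|F(t)-F(t')|\le|t-t'|^H$.

Take the coordinate of $X_t$ to be $\lfloor F(t+t_0)\rfloor\bmod L$. Here $t_0$ is uniform in $\{1,\dots,k\}$ and shared by all coordinates. The trajectory is $H$-regular. Its law is invariant under translations of space and rotations of time, so it is symmetric.

If $u>k/2$, the definition of $b_u$ conditions on nothing, and we can take $b_u=s$. Otherwise choose the level $w\in(u/4,u/2]$, and the knot of $f_w$ nearest to $t+t_0$. Its value enters $F(t+t_0)$ with coefficient at least $cw^H/2$. It affects only times within cyclic distance $3w/2<u$.

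Condition on all other random variables. This fixes every position at distance at least $u$ from $t$. It leaves $F(t+t_0)$ uniform on an interval of length $I\ge cw^H/2$, so each residue has probability at most $1/I+1/L$. Multiplying over coordinates gives the bound.

For $H=1$, use $F=U+wf_w$ with this single level, or $F=U$ if $u>k/2$. ∎

### B. Decoding Randomized Response at the Critical Exponent

The following argument adapts the chain statistic of Berger and Lacoin [15].

**Lemma 3.** *If $\theta=1$, $\epsilon\le1$ and $k\ge e^{C/\epsilon^2}\log L$, then every law on $H$-regular trajectories has $\alpha^c_\epsilon\ge e^{-C/\epsilon^2}$.*

*Proof.* Fix the trajectory. We first build a test for its presence in a region, and then join the tests together.

*A weak test.* Put $q=\lceil\log(1/\epsilon)\rceil+2$, $T=\lceil e^{\kappa/\epsilon^2}\rceil$ and $G=\sum_{u\le T}1/u\ge\kappa/\epsilon^2$. The constant $\kappa$ is chosen below. For a time interval $(t_0,t_0+qT]$ and a set $\Omega$ of locations, let
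$$f=\sum\frac{Y_{t_1,x_1}\cdots Y_{t_q,x_q}}{(t_2-t_1)\cdots(t_q-t_{q-1})}.$$
The sum is over sequences with $1\le t_i-t_{i-1}\le T$ and $x_i\in\Omega$ for all $i\ge1$, and with $\mathrm{dist}(x_i,x_{i-1})\le\lceil(t_i-t_{i-1})^H\rceil$ for $i\ge2$.

Suppose the trajectory stays in $\Omega$ during the interval. Then $Ef=TG^{q-1}$. We use hypercontractivity [16, Chapter 10]: a polynomial of degree $q$ in independent two-valued variables, whose values each have probability at least $1/4$, satisfies $Ef^4\le36^q(Ef^2)^2$. The Paley–Zygmund inequality for $f^2$ then gives
$$\Pr\big[|f|\ge TG^{q-1}/2\big]\ge36^{-q}/2 .$$

Suppose instead that the trajectory avoids $\Omega$ during the interval. The monomials of $f$ are then orthogonal. Since $\theta=1$, a ball of radius $\lceil u^H\rceil$ has at most $5^Du$ locations. By (1), $Ef^2\le T|\Omega|(5^DG)^{q-1}\epsilon^{-2q}$, and so
$$\Pr\big[|f|\ge TG^{q-1}/2\big]\le\frac{4|\Omega|}{T\epsilon^2}\Big(\frac{5^D}\kappa\Big)^{q-1}.$$

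*A reliable test.* Let $\delta$ be a small constant, fixed below. An *epoch* consists of $M=\lceil2\cdot36^q\log(1/\delta)\rceil$ consecutive intervals, so it has length $T'=MqT$. Put $R=\lceil T'^H\rceil$. For a location $y$, let $\Omega$ be the ball of radius $2R$ around $y$, so that $|\Omega|\le CT'$. Call $y$ *positive* in the epoch if $|f|\ge TG^{q-1}/2$ in at least one of its intervals.

If the trajectory stays in $\Omega$ throughout the epoch, independence of the intervals makes $y$ positive with probability at least $1-\delta$. Call $y$ *far* if the trajectory avoids $\Omega$ throughout the epoch. A far $y$ is positive with probability at most
$$CM^2q\,\epsilon^{-2}(5^D/\kappa)^{q-1}.$$
Since $\epsilon^{-2}\le e^{2q}$ and $q\ge2$, this is at most $\delta$ for a large constant $\kappa$. Then $T'\le e^{C/\epsilon^2}$.

*Joining the tests.* There are $B=\lfloor k/T'\rfloor$ epochs, and the assumption on $k$ gives $B\ge\log_2(4N)$. Fix a maximal $R$-separated set of locations. A *route* is a sequence $y_1,\dots,y_B$ in this set with consecutive distances at most $3R$. There are at most $NK_0^B$ routes, where $K_0$ depends only on $D$. Choose $\delta=(4K_0)^{-4}$. The decoder outputs a route with the most positive entries.

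Choosing $y_b$ within $R$ of the worker's first position in epoch $b$ gives a route whose balls $\Omega$ contain the trajectory. By Markov's inequality, this route has at least $3B/4$ positive entries with probability at least $3/4$.

Different epochs are independent. So the probability that some route has at least $B/4$ entries that are both far and positive is at most
$$NK_0^B\,2^B\delta^{B/4}=N2^{-B}\le1/4 .$$
With probability at least $1/2$, therefore, at least half the entries of the output are not far. In each such epoch, the whole trajectory is within $3R$ of the entry.

Let $\mathcal C$ consist of the tasks within $3R$ of the output route. Then $E|S\cap\mathcal C|\ge BT'/4\ge k/8$ and $|\mathcal C|\le CkT'$. Now apply (2). ∎

### C. Proof of Theorem 6

*Lower bounds.* By Theorem 1, it suffices to bound the exposure of one symmetric law. For part 1, use Lemma 2 and Theorem 3(1) with $u=\lceil1/\epsilon\rceil$. This gives $\alpha_\epsilon\le C(\epsilon^\theta+s)$.

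For parts 2–4 we may assume $H<1$. Indeed, $3/4$-regular trajectories are $1$-regular, and $3D/4>1$. Take the law of Lemma 2 and $T=\lfloor\min\{s^{-1/\theta},T_0\}\rfloor$, where
$$T_0=\begin{cases}(c/\epsilon^2)^{1/(1-\theta)}&\text{if }\theta<1,\\ e^{c/\epsilon^2}&\text{if }\theta=1,\\ \infty&\text{if }\theta>1.\end{cases}$$
For $1\le u\le T$ we have $b_u\le Cu^{-\theta}$. So $\sum_{u<T}b_u$ is $O(T^{1-\theta})$, $O(1+\log T)$ or $O(1)$ in the three cases. For small $c$ and $\epsilon_0$, Theorem 3(2) applies and gives $\alpha^c_\epsilon\le C(T_0^{-\theta}+s)$.

*Upper bounds.* Part 1 follows from Theorem 5. For the other parts, apply Theorem 1 with the following bounds on $\alpha^c_{\epsilon/2}$. It is always at least $s$, which gives part 4 and the cap $1/s$. For part 2, combine the last statement of Theorem 5 with (3). For part 3, use Lemma 3. ∎

Parts 1 and 2, with their proofs, show that the exponent in (3) cannot be improved. Part 4 shows that no bound free of $s$ can hold when $\theta>1$. In that regime the picture suggested in [1] is correct in the worst case: a joint mechanism has overhead independent of sparsity, and no decoder can give LP or RR this property.

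## VIII. Related Work

The closest privacy results besides [1] are those of Zhou et al. [3] and Bassily and Smith [2]. They establish error of order $1/(\epsilon\sqrt m)$, up to logarithms, for the mean of arbitrary sparse vectors under event-level LDP. After dividing by $s$, this is the rate with overhead $1/s$, so our conclusion for independent NULLs is in line with theirs. Theorems 1 and 6 go beyond this worst case. To our knowledge, neither the characterization by exposure nor the rates in Table I were known.

Amorino and Gloter [17] study componentwise LDP, which corresponds to our cell-wise class, for moment and density estimation. The lower bound in Theorem 1 uses the van Trees method [6], applied to LDP in [7], and the product structure of interactive transcripts [8]. Theorem 2 uses the standard analysis of exponential weights [9].

Kifer and Machanavajjhala [18] showed that correlations can weaken the protection offered by differential privacy. Theorem 1 shows that here such leakage is necessary for accuracy: an accurate protocol exposes the patterns to an observer who knows the truths. Private location release has used mobility predictions [19, 20] and public information about trajectories [21]. Our tracker combines the exponential mechanism [13] with backtracking in noisy search [14].

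Predictability profiles are due to Benjamini, Pemantle and Peres [10]. Lemma 2 follows the multiscale idea of Häggström and Mossel [11]. Arias-Castro et al. [12] used these tools to bound the detectability of a path in Gaussian noise. Theorem 3 instead bounds the posterior overlap with the path. Recovering a path from noisy slices is the planted directed polymer of Kim and Lamacraft [22], who study the line numerically and heuristically, and also treat trees. The scale $e^{\Theta(1/\epsilon^2)}$ is familiar from the planar directed polymer [15].

## IX. Conclusion

For symmetric participation, the cost of hiding NULLs is governed by how much of a pattern a private message can expose. Independent participation leaves nothing to exploit. For moving workers with long enough trajectories, joint perturbation removes the dependence of the overhead on sparsity. In the worst case and at small budgets, cell-wise perturbation does so exactly when $DH\le1$.

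The upper bound of Theorem 1 assumes a known law and need not be computationally efficient. Our bounds are worst-case over worker quality, and the upper bounds use their own decoders rather than the iterative algorithm of [1]. The constant in the exponent at $DH=1$, and the case of approximate privacy, remain open.
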